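# Identifying Dependent Components from Weakly Differing Domains: A Mirror Ambiguity and Its Exact Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear mixtures of dependent components, observed in domains that differ by a rescaling of the components. Xu et al. (2026) show that exact covariances identify the mixing when enough domains differ. We ask how much they have to differ. If the rescalings have size $\epsilon$, uncorrelated components can be recovered from order $\epsilon^{-2}$ samples per domain. We show that unknown correlations raise the minimax sample size to order $\epsilon^{-4}$. Every model has a *mirror*, with correlations replaced by negated partial correlations, that produces the same covariances to first order. For $n\ge3$ components and almost every latent covariance, we prove that this is the only first-order ambiguity. Thus $\epsilon^{-2}$ samples leave two candidates, and the remaining cost goes into a single bit. That bit costs $\epsilon^{-4}$ samples for regular elliptical laws, with an exact error probability in the Gaussian case. For every non-elliptical law, $\epsilon^{-2}$ samples suffice. One algorithm attains these bounds without knowing $\epsilon$ or the law.

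## 1 Introduction

Differences between subjects, sensors or time periods can reveal latent components that a single dataset cannot. For uncorrelated components, the standard tool is joint diagonalization of the domain covariances (Pham & Cardoso, 2001). In applications such as fMRI, however, the correlations between components are themselves of interest.

Xu et al. (2026) allow arbitrary dependence. In their model the latent law is shared and each domain rescales the components. They prove identifiability under a rank condition on the scalings, and consistency of a covariance-matching estimator, MuDo-CoM. Their condition can hold when the domains differ by arbitrarily little, so it does not say whether a given difference is large enough to be useful.

Here, we quantify this. The answer is governed by a symmetry that is invisible for uncorrelated components. The model with mixing $A$ and latent covariance $G$ is almost indistinguishable from the model with mixing $AG$ and latent covariance $G^{-1}$. The two can support opposite conclusions, because the mirror turns positive partial correlations into negative correlations. Our contributions are:

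- We prove that the mirror is the **only first-order ambiguity**, under an explicit condition on $G$ that holds almost everywhere for $n\geq3$.
- We show that the **minimax error** for the mixing matrix is of order $\min\{1,1/(\epsilon^2\sqrt N)\}$ with $N$ samples per domain. MuDo-CoM attains it when optimized globally, but has a spurious local minimum near the mirror.
- We determine the **cost of resolving the mirror**, which depends on whether the latent law is elliptical, and give an adaptive algorithm.

## 2 Problem Setting

The latent vector $\mathbf Z\in\mathbb R^n$, $n\geq2$, has mean zero, finite fourth moments and positive definite covariance $G$. In each domain $\tau\in[T]$ we observe $N$ independent copies of

$$\mathbf X^\tau=AD^\tau\mathbf Z,\qquad D^\tau=\exp(\epsilon\operatorname{diag}h^\tau),\qquad h^\tau\in\mathbb R^n. \tag{1}$$

Samples from different domains are independent. We take $A$ square and invertible, since a tall $A$ reduces to this case by projection onto the span of the data. We absorb $D^1$ into $\mathbf Z$, so $h^1=0$. The covariances are $\Sigma^\tau=AD^\tau GD^\tau A^\top$, with sample versions $\hat\Sigma^\tau$.

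Throughout, $n$ and $T$ are fixed, limits are taken as $\epsilon\to0$, all scalings are positive, and $\|\cdot\|$ is the Frobenius norm. MuDo-CoM minimizes

$$\sum_\tau\|\hat\Sigma^\tau-\tilde A\tilde D^\tau\tilde G\tilde D^\tau\tilde A^\top\|^2. \tag{2}$$

**Identifiability definition.** We measure errors up to permutation and scaling by
$$\operatorname{err}(\tilde A,A)=\min_{\text{permutations }p}\ \max_i\ \sin\angle(\tilde A_{\cdot p(i)},A_{\cdot i}).$$

**Definition 2.1.** Two triples $(A,G,h)$ and $(\tilde A,\tilde G,\tilde h)$ are *first-order equivalent* if $\tilde\Sigma^\tau-\Sigma^\tau=o(\epsilon)$ for all $\tau$. The *mirror* of $(A,G,h)$ is $(AG,G^{-1},h)$, with latent vector $G^{-1}\mathbf Z$.

Write $\Omega=G^{-1}$. The correlations and partial correlations are
$$\rho_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}},\qquad \pi_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}.$$
The mirror has correlations $-\pi_{ij}$, and $\operatorname{err}(AG,A)>0$ unless $G$ is diagonal.

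**Generators.** Put $Q=(\Sigma^1)^{-1/2}A$, $\mathbf U=Q\mathbf Z$ and $H^\tau=Q\operatorname{diag}(h^\tau)Q^{-1}$. Then $\mathbf U$ has identity covariance and
$$\mathbf X^\tau=(\Sigma^1)^{1/2}e^{\epsilon H^\tau}\mathbf U.$$
Let $\mathcal C$ be the set of all tuples $H=(H^\tau)_\tau$ that are simultaneously diagonalizable over $\mathbb R$ and have $H^1=0$. Operations on tuples act on each member. Split $H=S+K$ into symmetric and skew parts. The Baker–Campbell–Hausdorff formula gives

$$\Psi_\epsilon(H):=\frac1{2\epsilon}\log\big(e^{\epsilon H}e^{\epsilon H^\top}\big)=S+\frac\epsilon2[K,S]+\epsilon^2E(\epsilon,H), \tag{3}$$

with $E$ smooth. The covariances carry the same information as $\Sigma^1$ and $\Psi_\epsilon(H)$.

Since $QG=Q^{-\top}$, the mirror has the same $\Sigma^1$ and $\mathbf U$, and its generators are $H^\top=S-K$. By (3), every model is first-order equivalent to its mirror.

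## 3 Identifiability of Latent Variables

We need one condition on the domains and, for some results, one on the dependencies.

**Assumption 3.1 (Sufficient variability).** No nonzero polynomial of degree at most two on $\mathbb R^{n-1}$ vanishes at all the contrast vectors $(h_i^\tau-h_n^\tau)_{i<n}$.

This holds for almost every $h$ once $T\ge\binom{n+1}2$.

**Assumption 3.2 (Distinct correlations and partial correlations).** The graph of nonzero entries of $G$ is connected. For each $i\ne j$, either $|\rho_{ij}|\ne|\pi_{ij}|$ or both are zero.

This forces $n\ge3$. It holds for equicorrelated components with $\rho>0$, where $\pi=\rho/(1+(n-2)\rho)$, and hence for all $G$ outside a proper algebraic set. It also covers sparse models such as the Markov chain $G_{ij}=r^{|i-j|}$ with $0<|r|<1$.

Our main structural result is the following.

**Theorem 3.3.** *Under Ass. 3.1 and 3.2, the only triples first-order equivalent to $(A,G,h)$ are itself and its mirror, up to permutation and scaling of the components.*

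The proof is in App. B.2. Some condition beyond connectedness is needed in every dimension (Ex. 6.2).

The second-order term in (3) removes all ambiguities, for every $G$.

**Theorem 3.4.** *Under Ass. 3.1 there are $\epsilon_0,C>0$, locally uniform in $(A,G,h)$, such that for $\epsilon\le\epsilon_0$ every model $(\tilde A,\tilde G,\tilde D^\tau)$ with positive scalings satisfies*
$$\operatorname{err}(\tilde A,A)\le C\epsilon^{-2}\max_\tau\|\tilde\Sigma^\tau-\Sigma^\tau\|.$$

The competing model need not be bounded or satisfy either assumption. The exponent is sharp:

**Theorem 3.5.** *Let $\Theta$ be a compact set of triples satisfying Ass. 3.1, whose interior contains a triple with diagonal $G$. For Gaussian $\mathbf Z$, all small $\epsilon$ and all $N$,*
$$\inf_{\hat A}\sup_\Theta\ \mathbb E\operatorname{err}(\hat A,A)\asymp\min\Big\{1,\frac1{\epsilon^2\sqrt N}\Big\}.$$
*Any estimator that minimizes (2) over positive scalings to within $1/N$ attains this rate.*

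Both results are proved in App. B.3.

We next bound the cost of telling a model from its mirror. Call $\mathbf Z$ *elliptical* if the law of $\mathbf U$ is rotation invariant. Call it *regular* if the Hellinger distance between the laws of $M\mathbf U$ and $\mathbf U$ is $O(\|M-I\|)$ as $M\to I$. Gaussian and multivariate Student laws have both properties.

For tuples $Y$ of symmetric matrices with $Y^1=0$ and average $\bar Y$, use the Euclidean norm $|Y|^2=\sum_\tau\|Y^\tau-\bar Y\|^2$. Near $H$, the set $\mathcal C$ is a manifold. Let $\mathcal T$ consist of the symmetric parts of its tangent vectors at $H$, and define

$$\Gamma=([K^\tau,S^\tau])_\tau,\qquad \Delta=\min_{Y\in\mathcal T}|\Gamma-Y|. \tag{4}$$

Thus $\Delta$ measures the second-order discrepancy that remains after refitting the mirror. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.6.** *Under Ass. 3.1 and 3.2, $\Delta>0$, and the following hold.*

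1. *If $\mathbf Z$ is regular and $N\epsilon^2\to0$, the total variation distance between the data and data with $\epsilon=0$ tends to zero.*
2. *If $\mathbf Z$ is regular and elliptical and $N\epsilon^4\to0$, the total variation distance between data from the model and data from its mirror tends to zero.*
3. *If $\mathbf Z$ is Gaussian and $N\epsilon^4\to c\in(0,\infty)$, there are Gaussian models converging to the mirror such that every test between them and the true model has maximal error probability at least $\Phi(-\Delta\sqrt{c/2})-o(1)$.*

The proof is in App. B.4.

## 4 Mirror-Aware Covariance Matching

The mirror obstructs optimization even with unlimited data.

**Proposition 4.1.** *Under Ass. 3.1 and 3.2 and for small $\epsilon$, the population version of (2) has a local minimizer that is not global. Its loss is $O(\epsilon^4)$ and it satisfies $\operatorname{err}(\tilde A,AG)=O(\epsilon)$.*

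We therefore fit both candidates and then compare them.

**Step 1: Covariance matching.** Compute
$$\hat Y^\tau=\tfrac12\log\big((\hat\Sigma^1)^{-1/2}\hat\Sigma^\tau(\hat\Sigma^1)^{-1/2}\big).$$
Let $B_1$ minimize $|\hat Y-\Psi_1(B)|$ over $B\in\mathcal C$. Here $B$ plays the role of $\epsilon H$.

**Step 2: Refitting the mirror.** Let $B_2$ minimize the same loss subject to $\|B-B_1^\top\|\le\|B-B_1\|$.

**Step 3: Selection and recovery.** Let $\hat\varphi^\tau$ be the empirical characteristic function of $e^{-B_1^\tau}(\hat\Sigma^1)^{-1/2}\mathbf X^\tau$. With $\gamma$ the standard Gaussian measure, put
$$m=\sum_\tau\|\hat\varphi^\tau-\hat\varphi^1\|_{L^2(\gamma)}.$$
Keep $B_1$ if $m\le\|B_1\|^{1/2}N^{-1/4}$, and otherwise take $B_2$. A candidate with common eigenvector matrix $\hat Q$ gives $\hat A=(\hat\Sigma^1)^{1/2}\hat Q$.

**Theorem 4.2.** *Suppose Ass. 3.1 and 3.2 hold and $N\epsilon^2\to\infty$. With probability tending to one, all steps are well defined. One candidate satisfies*
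$$\operatorname{err}(\hat A,A)=O_P\big(1/(\epsilon\sqrt N)\big),$$
*and the other converges in probability to $AG$. The probability that Step 3 selects the former tends to*

1. *$1$, if $\mathbf Z$ is not elliptical;*
2. *$1$, for any law of $\mathbf Z$, if $N\epsilon^4\to\infty$;*
3. *$\Phi(\Delta\sqrt{c/2})$, if $\mathbf Z$ is Gaussian and $N\epsilon^4\to c\in(0,\infty)$.*

These guarantees match Thm. 3.6, including the Gaussian constant. Both results of this section are proved in App. B.5.

**Connection with joint diagonalization.** If $G$ is known to be diagonal, then $K=0$ and $\Psi_\epsilon(H)=H$. Eigenvectors of a suitable combination of the $\hat Y^\tau$ then have error $O_P(1/(\epsilon\sqrt N))$. With dependence, the first-order term shows only $S$. Our proof recovers $K$ from commutativity: linear equations fix it up to a scalar, and quadratic equations fix the square of that scalar. Only the sign is left.

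## 5 Related Work

The table summarizes the sample sizes. Its last three rows use Ass. 3.2.

| Latent components | Target | Order of $N$ |
|---|---|---|
| Known to be uncorrelated | $A$ | $\epsilon^{-2}$ (classical) |
| Gaussian, unknown $G$ | $A$ | $\epsilon^{-4}$ (minimax) |
| Any law | The pair $\{A,AG\}$ | $\epsilon^{-2}$ suffices |
| Regular elliptical | $A$ | $\epsilon^{-4}$ |
| Non-elliptical | $A$ | $\epsilon^{-2}$ suffices |

**Dependent components and tensor decompositions.** The closest work is Xu et al. (2026), whose model and objective we use. At the level of covariances, that model is PARAFAC2 (Harshman, 1972). Harshman & Lundy (1996) proved uniqueness under a related condition on quartic monomials of the scalings, and ten Berge & Kiers (1996) sharpened the case $n=2$. Usevich (2023) gives an algebraic algorithm for the related ParaTuck-2 model. These results concern exact recovery or consistency. We know of no earlier classification of the first-order ambiguities, or rates in $\epsilon$, for this model.

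**Blind source separation and weak identification.** Bi et al. (2026) study sample complexity in multi-environment ICA, including the information lost by using only covariances. Lewis (2022) treats inference when variance changes are small. Both assume uncorrelated sources, for which the mirror is trivial. Signs that are harder to estimate than magnitudes also occur in models with singular Fisher information (Rotnitzky et al., 2000).

**Factor analysis and other ingredients.** The pair $(A,AG)$ is classical: these are the pattern and structure matrices of oblique factor analysis, related to Thurstone's (1947) primary and reference axes. What we add is their near-equivalence under rescaling and the absence of any third solution. The statistic $m$ is a sum of maximum mean discrepancies (Gretton et al., 2012). Ex. 6.2 is in the spirit of Clark's (1972) rank-one perturbations.

## 6 Examples

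**Example 6.1 (Size of the effect).** Take two Gaussian components with correlation $\rho$ and $D=\operatorname{diag}(e^\epsilon,e^{-\epsilon})$. The mirror has correlation $-\rho$. Direct computation gives these Kullback–Leibler divergences per observation:
$$\text{to the reference domain: }\frac{2\sinh^2\epsilon}{1-\rho^2},\qquad\text{to the mirror: }\frac{8\rho^2\sinh^4\epsilon}{(1-\rho^2)^2}.$$
For $\rho=0.5$ and $\epsilon=0.1$, the second is about 75 times smaller than the first.

**Example 6.2 (An exceptional family).** Let $G_{ij}=1/(x_i+x_j)$ with distinct $x_i>0$. We show that there is a continuum of first-order equivalent models.

The matrix $M_1=Q\operatorname{diag}(x)Q^{-1}$ satisfies $M_1+M_1^\top=Q\mathbf 1\mathbf 1^\top Q^\top$. Hence $M_1=K_0+vv^\top$ with $K_0$ skew. For $r$ near $1$, the matrix $M_r=K_0+rvv^\top$ has distinct positive eigenvalues. Its right and left eigenvectors at an eigenvalue $z$ are $p(z)$ and $p(-z)$, where $p(z)=\operatorname{adj}(zI-K_0)v$.

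The symmetric part of each spectral projector is therefore a multiple of a value of
$$p(z)p(-z)^\top+p(-z)p(z)^\top.$$
This polynomial is even, has degree at most $2n-2$, and does not depend on $r$. Its values span at most $n$ dimensions. By Lemma B.1(i), the $n$ symmetric parts thus span the same space for all $r$ near $1$. So for each such $r$, the $S^\tau$ are the symmetric parts of generators that share the eigenvectors of $M_r$.

These eigenbases are distinct. Otherwise $K_0$ would commute with $vv^\top$, and $M_1$ would be skew on $v^\perp$, contradicting its positive spectrum.

## 7 Conclusion and Limitation

When domains differ little, allowing dependence squares the minimax sample size. For almost every latent covariance with $n\ge3$, the extra cost is one binary decision, which any departure from ellipticity resolves. A covariance-matching fit $(\hat A,\hat G)$, normalized so that $\hat D^1=I$, should therefore be compared with a refit started at $(\hat A\hat G,\hat G^{-1})$.

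Our constants depend on $n$, $T$ and the parameters, and the non-elliptical guarantee is for a fixed law. Ass. 3.2 is sufficient, and we do not classify all covariances for which Thm. 3.3 fails. We analyze minimizers rather than a particular optimizer, and we report no experiments.

## A Summary of Notation

| Symbol | Description |
|---|---|
| $a_i,\ b_i$ | Columns of $Q$ and of $Q^{-\top}$ |
| $\alpha_i,\ \beta_i$ | The same vectors scaled to unit length |
| $S_i,\ K_i$ | Symmetric and skew parts of $a_ib_i^\top$ |
| $V_i$ | $\operatorname{span}(a_i,b_i)$ |
| $L$ | $\operatorname{span}(S_1,\dots,S_n)$ |
| $\mathfrak{so}(W)$ | Skew operators on a subspace $W$ |

Since $Q^\top Q=\Omega$, we have
$$\langle a_i,b_j\rangle=\delta_{ij},\quad\langle a_i,a_j\rangle=\Omega_{ij},\quad\langle b_i,b_j\rangle=G_{ij},$$
$$b_i=\sum_jG_{ij}a_j,\quad a_i=\sum_j\Omega_{ij}b_j,\quad\sum_iS_i=I,\quad\sum_iK_i=0.$$

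## B Proofs

### B.1 Preliminaries

If $S+K$ and $S'+K'$ commute, the symmetric and skew parts of their commutator give

$$[K,S']=[K',S],\qquad[K,K']=-[S,S']. \tag{5}$$

**Lemma B.1.** *For every positive definite $G$:*

*(i) The $S_i$ are linearly independent.*

*(ii) A skew matrix commuting with $S_i$ vanishes on $V_i$. One commuting with all of $L$ is zero.*

*(iii) If $S+K\in\operatorname{span}(a_ib_i^\top)_i$, then $[K,S]\perp L$.*

*(iv) If matrices $M$ have real eigenvalues, $\epsilon\le1$, and $\Psi_\epsilon(M)$ stays bounded, then $M$ stays bounded.*

*Proof.* (i) If $\sum_i g_iS_i=0$, then $\sum_i g_ia_ib_i^\top$ is skew with real eigenvalues $g_i$, so $g=0$.

(ii) If $a_i\parallel b_i$, then $S_i$ has rank one and range $V_i$. Otherwise its nonzero eigenvalues $(1\pm\|a_i\|\|b_i\|)/2$ are simple, with eigenvectors $\alpha_i\pm\beta_i$. A commuting matrix preserves these eigenlines, and a skew matrix vanishes on any line it preserves.

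(iii) For $M=S+K$ and $M'=S'+K'$ in the span,
$$2\langle[K,S],S'\rangle=\operatorname{tr}([M,M^\top]M')=\operatorname{tr}(M^\top[M',M])=0.$$

(iv) In some orthonormal basis $M$ is upper triangular. Then $e^{\epsilon M}$ is the unique upper triangular $F$ with positive diagonal and $FF^\top=\exp(2\epsilon\Psi_\epsilon(M))$. So $\epsilon M$ is a fixed smooth function of $\epsilon\Psi_\epsilon(M)$ that vanishes at zero. ∎

Under Ass. 3.1 the contrasts span $\mathbb R^{n-1}$. Choose $n-1$ domains whose contrasts form a basis, and call their generators $H^{(i)}$. Then

$$H^\tau=t_0^\tau I+\sum_{i=1}^{n-1}t_i^\tau H^{(i)}. \tag{6}$$

The matrices $I,S^{(1)},\dots,S^{(n-1)}$ are a basis of $L$. A polynomial of degree at most two is determined by its values at the points $t^\tau=(t_i^\tau)_{i\ge1}$. Define the quadratic map
$$q(t)=\Big[\sum_it_iK^{(i)},\ \sum_it_iS^{(i)}\Big],$$
so that $\Gamma^\tau=q(t^\tau)$.

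Some fixed linear combination of the $H^\tau$ has simple spectrum. Near $H$, the normalized common eigenvectors and the eigenvalues therefore depend smoothly on the tuple, and they form a chart of $\mathcal C$.

### B.2 Proof of Theorem 3.3

Ass. 3.2 holds in this subsection. By connectedness every $V_i$ is a plane, and the graph of $\Omega$ is also connected. Call $k\ne j$ *linked* if $(G_{kj},\Omega_{kj})\ne(0,0)$. Unlinked indices have $V_k\perp V_j$. For linked indices, $K_k$ does not vanish on $V_j$, because

$$K_ka_j=-\tfrac12\Omega_{kj}b_k,\qquad K_kb_j=\tfrac12G_{kj}a_k. \tag{7}$$

We first study a single pair.

**Lemma B.2.** *Let $k,j$ be linked and $W=V_k+V_j$.*

*(i) The two principal angles between $V_k$ and $V_j$ differ. In particular, $\dim W\in\{3,4\}$.*

*(ii) A symmetric operator on $W$ that commutes with $S_k$ and $S_j$ is scalar. In particular, $[S_k,S_j]\neq0$.*

*(iii) If $R,R'$ are skew and $[R,S_j]=[R',S_k]$, then $RV_j\subseteq V_k+W^\perp$.*

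*Proof.* (i) Let $\phi$ be the angle between $\alpha_j$ and $\beta_j$. As $\alpha_k\perp\beta_j$, the projection of $\alpha_k$ onto $V_j$ has length $|\pi_{kj}|/\sin\phi$. Likewise, that of $\beta_k$ has length $|\rho_{kj}|/\sin\phi$. Equal principal angles would make these lengths equal.

(ii) Otherwise a spectral projector gives an orthogonal involution $O\ne\pm I$ of $W$ commuting with both. For $i\in\{k,j\}$, it acts by signs on $\alpha_i\pm\beta_i$. So it is either $\pm I$ on $V_i$, or it exchanges $\alpha_i$ and $\beta_i$ up to sign.

- If it exchanges both pairs, then $|\rho_{kj}|=|\pi_{kj}|$.
- If it exchanges exactly one pair, then $\rho_{kj}=\pi_{kj}=0$, since $\alpha_k\perp\beta_j$ and $\beta_k\perp\alpha_j$.
- If it exchanges neither, its signs on the two planes are opposite, so $V_k\perp V_j$.

Each case is excluded. For the last claim, note that $S_k$ is not scalar on $W$.

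(iii) Let $w=\dim W$. Consider the map $(R,R')\mapsto[R,S_j]-[R',S_k]$ from $\mathfrak{so}(W)^2$ to symmetric operators on $W$. An operator is orthogonal to its image exactly when it commutes with $S_j$ and $S_k$. By (ii), the kernel has dimension
$$w(w-1)-w(w+1)/2+1,$$
which is $1$ for $w=3$ and $3$ for $w=4$.

The kernel contains all pairs with $RV_j=0=R'V_k$. These form a space of dimension $0$ or $2$, respectively. It also contains $(K_k,K_j)$, which is not such a pair by (7). Together they span the kernel, so every element of it has $RV_j\subseteq V_k$. Apply this to the compressions of the given $R,R'$ to $W$. ∎

The next lemma is the core of the proof.

**Lemma B.3.** *If skew matrices $R_1,\dots,R_n$ satisfy $[R_i,S_j]=[R_j,S_i]$ for all $i,j$, then $R_i=\lambda K_i$ for a single scalar $\lambda$.*

*Proof.* **Step 1: $R_k$ has zero compression to $V_k^\perp$.** Fix $k$ and let $P$ project orthogonally onto $V_k^\perp$. For $j\ne k$ put
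$$\bar a_j=Pa_j,\quad\bar b_j=Pb_j,\quad v_j=PR_ka_j,\quad w_j=PR_kb_j,$$
$$M_j=2PR_kS_jP=v_j\bar b_j^\top+w_j\bar a_j^\top.$$
Since $PS_k=0$, we have $M_j+M_j^\top=2P[R_k,S_j]P=2P[R_j,S_k]P=0$.

If $j$ is linked to $k$, Lemma B.2(iii) gives $v_j,w_j\perp V_k+V_j$. If it is unlinked, $PR_kP$ commutes with $S_j$, and Lemma B.1(ii) gives $v_j=w_j=0$. In both cases $M_j^2=0$. As $M_j$ is skew, $M_j=0$. Summing over $j\neq k$ and using $\sum_jS_j=I$ gives $PR_kP=0$.

**Step 2: Indices that are not leaves.** Call $k$ a *leaf* if row $k$ of $G$ or of $\Omega$ has exactly one nonzero off-diagonal entry. Suppose $k$ is not a leaf. Then $\bar a_j\ne0$ for $j\neq k$, since $a_j\in V_k$ would put $b_k$ in $\operatorname{span}(a_k,a_j)$. Likewise $\bar b_j\ne0$.

By Step 1, $PR_k=xa_k^\top+yb_k^\top$ with $x,y\in V_k^\perp$. Hence $v_j=\Omega_{kj}x$ and $w_j=G_{kj}y$, and $M_j=0$ reads

$$\Omega_{kj}\,x\bar b_j^\top+G_{kj}\,y\bar a_j^\top=0. \tag{8}$$

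Suppose $(x,y)\ne(0,0)$. Row $k$ of each of $G$ and $\Omega$ has a nonzero off-diagonal entry, so (8) shows that both $x$ and $y$ are nonzero. It then shows that every $j$ linked to $k$ has $G_{kj}\Omega_{kj}\ne0$ and $\bar b_j\parallel\bar a_j$.

Let $\mathcal N$ consist of $k$ and the indices linked to it. The span of $(a_j)_{j\in\mathcal N}$ contains $b_k$, hence $V_k$, hence every $b_j$ with $j\in\mathcal N$. Thus $G$ vanishes between $\mathcal N$ and its complement, and connectedness gives $\mathcal N=[n]$. Now $x=v_j/\Omega_{kj}\perp a_j$ for every $j\ne k$, and also $x\perp a_k$. So $x=0$, a contradiction.

Therefore $R_k$ is skew with range in the plane $V_k$, and $R_k=\lambda_kK_k$.

**Step 3: Leaves.** Let $i$ be a leaf. By symmetry between $G$ and $\Omega$, assume that $G_{ik}$ is the only nonzero off-diagonal entry in row $i$ of $G$. Then
$$G_{ii}\Omega_{il}+G_{ik}\Omega_{kl}=0\qquad(l\ne i).$$
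Taking $l=k$ gives $\Omega_{ik}\ne0$. For $l\notin\{i,k\}$, the entries $\Omega_{il}$ and $\Omega_{kl}$ vanish together. Both graphs are connected and $n\geq3$, so $k$ has a further neighbour in each. Hence $k$ is not a leaf.

The family $(K_l)_l$ solves the same equations by (5). Subtracting $\lambda_k(K_l)_l$ shows that $R'=R_i-\lambda_kK_i$ commutes with $S_k$, so it vanishes on $V_k$. By Step 1, it also has zero compression to $V_i^\perp$. The matrix of inner products between $(a_i,b_i)$ and $(a_k,b_k)$ is $\operatorname{diag}(\Omega_{ik},G_{ik})$, which is invertible. Hence $V_i^\perp+V_k=\mathbb R^n$, and $R'=0$.

**Step 4: A common scalar.** Now $R_i=\lambda_iK_i$ for all $i$, so $(\lambda_i-\lambda_j)[K_i,S_j]=0$. For linked indices the commutator is nonzero, by (7) and Lemma B.1(ii). Connectedness makes all $\lambda_i$ equal. ∎

**Lemma B.4.** *Assume also Ass. 3.1. Let $\tilde H$ be a commuting tuple with symmetric part $S$. If its members and $I$ span at most $n$ dimensions, then $\tilde H\in\{H,H^\top\}$.*

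*Proof.* Taking symmetric parts maps that span onto $L$, hence bijectively. Let $S_i+R_i$ be the preimage of $S_i$. These matrices commute, so (5) and Lemma B.3 give $R_i=\lambda K_i$. The second identity in (5) gives $\lambda^2[S_i,S_j]=[S_i,S_j]$. By Lemma B.2(ii), $\lambda=\pm1$. ∎

*Proof of Theorem 3.3.* By (3), a first-order equivalent triple has the same $\Sigma^1$ and $S$. Its generators are therefore $H$ or $H^\top$. The generators determine $Q$ and $h$ up to permutation and scaling of the columns of $Q$. Finally, $A=(\Sigma^1)^{1/2}Q$ and $G=(Q^\top Q)^{-1}$. ∎

### B.3 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Let $\delta=\max_\tau\|\tilde\Sigma^\tau-\Sigma^\tau\|$. Since $\operatorname{err}\le1$, we may assume that $\delta/\epsilon^2$ is small. Write the competitor in the form (1) with the same $\epsilon$, and let $\tilde H=\tilde S+\tilde K$ be its generators. Put
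$$\eta=\|\Psi_\epsilon(\tilde H)-\Psi_\epsilon(H)\|,\qquad e=\|\tilde H-H\|,\qquad s=\|\tilde S-S\|.$$
Smoothness of whitening and of the logarithm gives $\eta=O(\delta/\epsilon)=O(\epsilon)$. Lemma B.1(iv) gives $e=O(1)$, and then (3) gives $s=O(\eta+\epsilon e)=O(\epsilon)$.

For small $\epsilon$, the matrices $I,\tilde S^{(i)}$ are independent. So $\tilde H$ has a representation (6), with coefficients $\tilde t=t+O(s)$. Define $\tilde q$ as $q$ was defined, and let $\Pi$ project onto $L^\perp$. Then $\Pi\tilde S^{(i)}=O(s)$. Lemma B.1(iii), applied to both models, gives $\Pi q=q$ and $\Pi\tilde q=\tilde q+O(s)$.

Subtract the two expansions (3) and apply $\Pi$. Replacing $\tilde t$ by $t$ and $\Pi\tilde q$ by $\tilde q$ costs $O(s^2+\epsilon s)=O(\epsilon s)$. Hence, for every $\tau$,
$$\sum_{i\geq1}t_i^\tau\,\Pi\tilde S^{(i)}+\frac\epsilon2(\tilde q-q)(t^\tau)=O(\eta+\epsilon^2e).$$
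The left side is a polynomial of degree at most two evaluated at $t^\tau$. By Ass. 3.1, its coefficients obey the same bound. Thus $\tilde q-q$ has coefficients $O(\zeta)$, where $\zeta=\eta/\epsilon+\epsilon e$.

Put $R^{(i)}=\tilde K^{(i)}-K^{(i)}$. Since $s=O(\zeta)$,
$$[R^{(i)},S^{(j)}]+[R^{(j)},S^{(i)}]=O(\zeta).$$
Subtracting the first identity in (5) for the two models gives the same bound with a minus sign. So $[R^{(i)},S^{(j)}]=O(\zeta)$ for all $i,j$. The linear map $R\mapsto([R,S^{(j)}])_j$ is injective on skew matrices by Lemma B.1(ii), so $R^{(i)}=O(\zeta)$.

By (6), $e=O(\eta/\epsilon+\epsilon e)$. For small $\epsilon$ this gives $e=O(\delta/\epsilon^2)$. The common eigenvectors are locally Lipschitz and $\tilde\Sigma^1-\Sigma^1=O(\delta)$, which proves the bound. All constants are locally bounded in $(A,G,h)$. ∎

*Proof of Theorem 3.5.* Let $\ell_0$ be the value of (2) at the truth, so $\mathbb E\ell_0=O(1/N)$. An estimator within $1/N$ of the infimum has $\delta\le2\sqrt{\ell_0}+N^{-1/2}$. Thm. 3.4 and compactness give the upper bound.

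For the lower bound, start at an interior point with diagonal $G$. The $\alpha_i$ are then orthonormal. Keep $\Sigma^1$ fixed and set
$$H_r^\tau=H^\tau+\tfrac r2(h_1^\tau-h_2^\tau)(\alpha_1\alpha_2^\top-\alpha_2\alpha_1^\top).$$
On $\operatorname{span}(\alpha_1,\alpha_2)$, these matrices are combinations of $I$ and $\left(\begin{smallmatrix}1&r\\-r&-1\end{smallmatrix}\right)$. The latter has eigenvalues $\pm\sqrt{1-r^2}$ and an eigenvector $(1,-r/2+O(r^2))$. For small $r>0$, we obtain a model in $\Theta$ with $\operatorname{err}(A_r,A)\gtrsim r$.

The symmetric parts are unchanged, so by (3) the covariances differ by $O(\epsilon^2r)$. The total Kullback–Leibler divergence is $O(N\epsilon^4r^2)$. Take $r$ to be a small multiple of $\min\{1,1/(\epsilon^2\sqrt N)\}$. Pinsker's inequality bounds the total variation distance by $1/2$. By the triangle inequality for $\operatorname{err}$, every estimator has risk $\gtrsim r$ at one of the two models. ∎

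### B.4 Proof of Theorem 3.6

Both assumptions hold from now on. Let $x\mapsto H(x)$ be a chart of $\mathcal C$ on a small closed ball $\mathcal B$, with $H(0)=H$. Let $J$ be the derivative at $0$ of its symmetric part $S(x)$, so that $J$ has range $\mathcal T$. Define
$$F^+(x)=\Psi_\epsilon(H(x)),\qquad F^-(x)=\Psi_\epsilon(H(x)^\top).$$
By (3),

$$F^\pm(x)=S+Jx\pm\tfrac\epsilon2\Gamma+O(\|x\|^2+\epsilon^2). \tag{9}$$

**Lemma B.5.** *The map $J$ is injective and $\Delta>0$. If $\mathcal B$ is small enough, there is $\kappa>0$ such that for all small $\epsilon$:*

*(i) $|F^\pm(x)-F^\pm(0)|\ge\kappa\|x\|$ on $\mathcal B$;*

*(ii) $|\Psi_\epsilon(\tilde H)-S|\ge\kappa$ for all $\tilde H\in\mathcal C$ outside $H(\mathcal B)\cup H(\mathcal B)^\top$.*

*Proof.* Differentiating (6) along a curve in $\mathcal C$ gives

$$\dot S^\tau=\dot t_0^\tau I+\sum_{i\ge1}\dot t_i^\tau S^{(i)}+\sum_{i\ge1}t_i^\tau\dot S^{(i)}. \tag{10}$$

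Suppose $\dot S=0$. Then $\dot t=0$. Define a linear map $R$ on $L$ by $R(I)=0$ and $R(S^{(i)})=\dot K^{(i)}$. Differentiating the first identity in (5) shows that the matrices $R(S_i)$ satisfy the hypothesis of Lemma B.3. Hence $\dot K=\lambda K$. Differentiating the second identity gives $2\lambda[S^{(i)},S^{(j)}]=0$, so $\lambda=0$ by Lemma B.2(ii). Thus $J$ is injective. Part (i) follows because the derivatives of $F^\pm$ are uniformly close to $J$.

Suppose next that $\dot S=\Gamma$. Projecting (10) onto $L^\perp$ shows that $q$ agrees with a linear map at every $t^\tau$. Ass. 3.1 forces $q=0$. With (5), this gives $[K^{(i)},S^{(j)}]=0$ for all $i,j$. Then $K=0$ by Lemma B.1(ii), contradicting (7). So $\Delta>0$.

If (ii) failed, there would be tuples outside both neighbourhoods with $\epsilon\to0$ and $\Psi_\epsilon(\tilde H)\to S$. They are bounded by Lemma B.1(iv). Any limit point commutes, has symmetric part $S$, and spans at most $n$ dimensions together with $I$. This contradicts Lemma B.4. ∎

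*Proof of Theorem 3.6.* If each observation contributes Hellinger distance $O(r)$, the full samples have total variation distance $O(r\sqrt N)$. Part 1 follows with $r=\epsilon$.

For part 2, the matrix $e^{2\epsilon K^\tau}$ is orthogonal. So the whitened mirror data have the law of $e^{\epsilon H^{\tau\top}}e^{2\epsilon K^\tau}\mathbf U$. This product of matrices is $e^{\epsilon H^\tau}+O(\epsilon^2)$, and we may take $r=\epsilon^2$.

For part 3, choose $x$ such that $Y=\Gamma-Jx$ has $|Y|=\Delta$. By (9),
$$F^+(0)-F^-(\epsilon x)=\epsilon Y+O(\epsilon^2).$$
Take the model with generators $H(\epsilon x)^\top$ and multiply its whitened observations by $I+\epsilon^2\bar Y$. This is again a model of the form (1), and it converges to the mirror. In the true whitened coordinates, its covariances differ from the true ones by $2\epsilon^2(Y^\tau-\bar Y)+O(\epsilon^3)$.

A perturbation $M$ of an identity Gaussian covariance has Fisher information $\|M\|^2/2$. Taylor expansion and the central limit theorem therefore show that the log-likelihood ratio converges to $\mathcal N(\mp v^2/2,v^2)$ under the two models, with $v^2=2c\Delta^2$. By the Neyman–Pearson lemma, the smallest sum of the two error probabilities tends to $2\Phi(-v/2)$. ∎

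### B.5 Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* Parametrize models near the mirror by $\tilde\Sigma^1=\Sigma^1+\epsilon M$ and $\tilde H=H(x)^\top$. Uniformly on a small closed ball in $(M,x)$,
$$\tilde\Sigma^\tau-\Sigma^\tau=\epsilon\big\{M+2(\Sigma^1)^{1/2}(S^\tau(x)-S^\tau)(\Sigma^1)^{1/2}\big\}+O(\epsilon^2).$$
The braces equal $M$ for $\tau=1$, and $J$ is injective. So their joint norm over $\tau$ is at least a constant times $\|M\|+\|x\|$. The minimum over the ball therefore has $(M,x)=O(\epsilon)$ and loss $O(\epsilon^4)$. In particular it is interior.

The coordinates $(M,x)$ depend continuously on the parameters in (2), so this is a local minimum in those parameters too. Its mixing matrix is within $O(\epsilon)$ of $AG$. By Thm. 3.4 its loss is positive, whereas the global minimum is zero. ∎

To treat non-elliptical laws, we need one more lemma.

**Lemma B.6.** *The matrices $K^\tau$ generate the Lie algebra $\mathfrak{so}(n)$.*

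*Proof.* The generated algebra $\mathfrak g$ contains every $K_i$, because the contrasts span. We show that it contains $\mathfrak{so}(W)$ for each linked pair, where $W=V_k+V_j$. If $\dim W=3$, the two nonparallel elements $K_k,K_j$ generate $\mathfrak{so}(W)$.

If $\dim W=4$, the principal angles satisfy $0<\theta_1<\theta_2\le\pi/2$. Let $c_l,s_l$ be their cosines and sines. Choose an orthonormal basis with
$$V_k=\operatorname{span}(e_1,e_2),\qquad V_j=\operatorname{span}(c_1e_1+s_1e_3,\ c_2e_2+s_2e_4).$$
Write $e_{pq}=e_pe_q^\top-e_qe_p^\top$. Up to nonzero factors,
$$K_k=e_{12},\qquad K_j=c_1c_2e_{12}+s_1s_2e_{34}+M,\qquad M=c_1s_2e_{14}+s_1c_2e_{32}.$$
Since $[e_{12},[e_{12},K_j]]=-M$, both $M$ and $e_{34}$ lie in $\mathfrak g$. So does
$$[e_{12},[e_{34},M]]=c_1s_2e_{32}+s_1c_2e_{14}.$$
As $c_1s_2>s_1c_2\ge0$, we obtain $e_{14}\in\mathfrak g$. The elements $e_{12},e_{14},e_{34}$ generate $\mathfrak{so}(W)$.

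Finally, suppose $W\cap W'$ contains a unit vector $u$. Then $\mathfrak{so}(W)+\mathfrak{so}(W')$ contains $uw^\top-wu^\top$ for all $w\in W+W'$, and these generate $\mathfrak{so}(W+W')$. Connectedness completes the proof. ∎

*Proof of Theorem 4.2.* **The noise.** Put $\sigma=1/(\epsilon\sqrt{2N})\to0$ and write $\hat Y/\epsilon=F^+(0)+\sigma\xi$. Finite fourth moments give $\xi=O_P(1)$.

At $\epsilon=0$, the derivative of $\hat Y^\tau$ with respect to the whitened covariance errors $E^\tau$ is $(E^\tau-E^1)/2$. For Gaussian data, the matrices $\sqrt{N/2}\,E^\tau$ converge to independent standard Gaussians on the space of symmetric matrices. Hence, in that case, $\xi$ converges to a standard Gaussian for the norm $|\cdot|$.

**The candidates.** The loss at $B=\epsilon\tilde H$, divided by $\epsilon$, is $|\hat Y/\epsilon-\Psi_\epsilon(\tilde H)|$. It is $o_P(1)$ at $H$ and at $H^\top$. Choose $\mathcal B$ small compared with $\|H-H^\top\|$. By Lemma B.5(ii), with probability tending to one, Steps 1 and 2 return minimizers over the compact sets $\epsilon H(\mathcal B)$ and $\epsilon H(\mathcal B)^\top$, with the better one first.

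Let $x_+$ and $x_-$ be their coordinates. Lemma B.5(i) gives
$$x_+=O_P(\sigma),\qquad x_-=O_P(\sigma+\epsilon).$$
Smoothness of the eigenvectors proves the claims about the two estimates.

**Their order.** Let $\Pi'$ project onto $\mathcal T^\perp$. By (9), the two minimal losses divided by $\epsilon$ are
$$r_+=\sigma|\Pi'\xi|+O_P(\sigma^2+\epsilon^2),\qquad r_-=|\Pi'(\sigma\xi+\epsilon\Gamma)|+O_P(\sigma^2+\epsilon^2).$$
If $N\epsilon^4\to\infty$, then $r_+/\epsilon\to0$ and $r_-/\epsilon\to\Delta>0$ in probability. So the correct candidate comes first with probability tending to one.

In part 3, $\epsilon/\sigma\to\sqrt{2c}$. Expanding the squares gives
$$\Pr(r_+<r_-)=\Pr\big(2\langle\xi,\Pi'\Gamma\rangle+\sqrt{2c}\,\Delta^2>0\big)+o(1)\to\Phi(\Delta\sqrt{c/2}).$$

**Selection.** The threshold in Step 3 has order $(\epsilon N^{-1/2})^{1/2}$. This is much larger than $N^{-1/2}$ and much smaller than $\epsilon$. The transformed observations in domain $\tau$ are $\hat M^\tau$ times independent copies of $\mathbf U$, where
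$$\hat M^\tau=\begin{cases}I+O_P(N^{-1/2})&\text{for the correct candidate},\\ e^{2\epsilon K^\tau}+O_P(N^{-1/2}+\epsilon^2)&\text{for the other}.\end{cases}$$

In $L^2(\gamma)$, the empirical characteristic function is Lipschitz in $\hat M^\tau$, with constant $O_P(1)$. We may therefore replace $\hat M^\tau$ by its deterministic leading term, at the cost of the displayed errors. The remaining sampling error is $O_P(N^{-1/2})$.

For the correct candidate, this gives $m=O_P(N^{-1/2})$. The probability that it comes first and is then discarded tends to zero, which proves part 2.

For the other candidate, with $\varphi$ the characteristic function of $\mathbf U$,

$$m=\sum_\tau\big\|\varphi(e^{-2\epsilon K^\tau}\,\cdot)-\varphi\big\|_{L^2(\gamma)}+O_P(N^{-1/2}+\epsilon^2). \tag{11}$$

In part 3, the sum vanishes and $\epsilon^2=O(N^{-1/2})$. So Step 3 keeps $B_1$ with probability tending to one, which proves part 3.

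In general, dominated convergence shows that the sum in (11), divided by $\epsilon$, tends to
$$2\sum_\tau\big\|w\mapsto\langle\nabla\varphi(w),K^\tau w\rangle\big\|_{L^2(\gamma)}.$$
If this limit is zero, $\varphi$ is invariant under every $e^{rK^\tau}$, $r\in\mathbb R$. By Lemma B.6 it is then invariant under all rotations, and $\mathbf Z$ is elliptical. For a non-elliptical law, therefore, the wrong candidate has $m$ of order $\epsilon$. The probability that it comes first and is kept tends to zero, which proves part 1. ∎
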